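\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\st}{\ \text{ subj.\ to }\ }
\newcommand{\NP}{\textsf{NP}}
\newcommand{\coNP}{\textsf{co-NP}}

\title{Short Proofs on the Duality Gap in Interval Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval linear program is a family of linear programs whose coefficients
range independently over closed intervals. Its duality gap (DG) is weakly zero
if it vanishes for some member of the family, and strongly zero if it vanishes
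for all of them. Novotn\'a, Hlad\'ik and Masa\v{r}\'ik classified the complexity
of testing these properties and determined when Rohn's formulas for the extreme
optimal values are valid.

We give short proofs of these theorems that use no prior result of interval
analysis. Each hard instance is read directly off a Boolean formula, and the
formula for the least optimal value comes from one pair of dual linear programs.
The method also settles the case left open in the classification: testing
strongly zero DG is co-NP-hard for inequalities with nonnegative variables.
\end{abstract}

\noindent\textbf{Keywords:} Interval Linear Programming, Duality Gap,
Computational Complexity, Satisfiability.

\section{Introduction}

Interval linear programming studies linear programs whose data are known only
within lower and upper bounds; see \cite{Hla12,RohSys,RohLP} for an overview.
Passing to the dual is harmless for one linear program unless both programs are
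infeasible. For an interval program, this exception may occur for some choices of
the data and not for others.

Novotn\'a, Hlad\'ik and Masa\v{r}\'ik \cite{NHM} made a systematic study of this
phenomenon. Their main result is a classification of the complexity of
recognizing it. They also found the exact range of validity of two duality
formulas of Rohn. The hardness results and the formula for the lower bound are
derived there from earlier theorems on interval systems, and most of the work
lies in those theorems. We show that direct arguments of a few lines suffice.

\subsection{Problem formulation}

An \emph{interval matrix} is a set
$\bA=[\ul A,\ol A]=\{A\in\mathbb R^{m\times n}:\ul A\le A\le\ol A\}$, with
inequalities taken entrywise. Interval vectors $\bb$ and $\bc$ are defined in the
same way. An \emph{interval linear program} (ILP) is the family of linear
programs obtained from all \emph{scenarios} $(A,b,c)\in\bA\times\bb\times\bc$. We
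consider the three types in Table~\ref{tab:types}. The matrix is
\emph{degenerated} if $\ul A=\ol A$.

\begin{table}[ht]
\centering
\begin{tabular}{cll}
\toprule
Type & Primal & Dual\\
\midrule
(A) & $\min c^\top x\st Ax=b,\ x\ge0$ & $\max b^\top y\st A^\top y\le c$\\
(B) & $\min c^\top x\st Ax\le b$ & $\max b^\top y\st A^\top y=c,\ y\le0$\\
(C) & $\min c^\top x\st Ax\le b,\ x\ge0$ & $\max b^\top y\st A^\top y\le c,\ y\le0$\\
\bottomrule
\end{tabular}
\caption{The two programs of a scenario.}\label{tab:types}
\end{table}

Let $f(A,b,c)$ and $g(A,b,c)$ be the primal and the dual optimal value, with
$\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. A scenario has \emph{zero
DG} if these values are equal.

\begin{definition}
An ILP has \emph{weakly zero DG} if some scenario has zero DG, and
\emph{strongly zero DG} if every scenario does.
\end{definition}

\subsection{Notation, preliminaries and earlier work}

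The primal or the dual ILP is \emph{weakly feasible} if it is feasible in some
scenario, and \emph{strongly feasible} if it is feasible in every scenario. A
\emph{strong solution} is one vector that is feasible in all scenarios. We write
$\ul f$ and $\ol f$ for the infimum and the supremum of $f$ over all scenarios,
and $\ol g$ for the supremum of $g$. In complexity statements all endpoints are
rational.

The proofs cite only three textbook facts.
\begin{itemize}
\item \emph{LP duality} \cite{Sch}: the primal and the dual optimal value of a
linear program are equal if and only if at least one of the two programs is
feasible.
\item Feasibility of a rational linear system is decidable in polynomial time
\cite{Sch}.
\item Satisfiability of formulas in conjunctive normal form is \NP-complete
\cite{Cook}.
\end{itemize}
For $b=0$ the point $x=0$ is feasible, so LP duality gives
\begin{equation}\label{eq:zero}
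f(A,0,c)=\begin{cases}0&\text{if the dual constraints are feasible,}\\
-\infty&\text{otherwise.}\end{cases}
\end{equation}

We also use two familiar observations (cf.\ \cite{OP,Ger}). First, the rows of
$A$ are chosen independently, and each entry of $Ax$ depends continuously on its
row. Hence
\begin{equation}\label{eq:box}
\{Ax:A\in\bA\}=[\ul Ax,\ol Ax]\qquad\text{for }x\ge0.
\end{equation}
Second, for $s\in\{\pm1\}^m$ let the $i$th row of $(A^s,b^s)$ be that of
$(\ul A,\ol b)$ if $s_i=1$, and that of $(\ol A,\ul b)$ otherwise. If
$s_iy_i\ge0$ for all $i$, then termwise comparison gives
\begin{equation}\label{eq:sign}
(A^s)^\top y\le A^\top y,\qquad (b^s)^\top y\ge b^\top y
\qquad\text{for all }A\in\bA,\ b\in\bb.
\end{equation}

Finally, the map $(A,b,c)\mapsto(-A^\top,c,b)$ exchanges the primal constraints
of type (A) with the dual constraints of type (B), and vice versa, up to the sign
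of the variables. It preserves zero DG and degeneracy of the matrix. Each
complexity statement therefore needs a proof for only one of these two types.

\paragraph{Earlier proofs.}
Theorem numbers of \cite{NHM} refer to the 2018 arXiv version. Its hardness
proofs add a block that makes the dual infeasible, a device we keep, and then
cite the hardness of weak or strong feasibility \cite{RohSys,GHR}. The standard
treatment of these problems \cite{RohSys} goes from maximum cut to a matrix norm,
then by matrix inversion to a system with absolute values, and then to interval
systems. For strong feasibility it passes in addition to the Farkas alternative.

The shortest substitute we know for the first steps forces the variables to be
$\pm1$ and encodes the partition problem; see \cite[proof of Prop.~2]{HH}, and
\cite{KLRK} for many reductions of this kind. Strong feasibility with a
degenerated matrix is also a polyhedral containment problem, and related
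\coNP-completeness results appear in \cite{FO,PKGH}.

The proof of the lower bound formula in \cite{NHM} combines a linear program for
$\ul f$ with a description of strong solutions by split variables. Its last step
needs the theorem of Rohn and Kreslov\'a \cite{RK} that a strongly feasible system
of interval inequalities has a strong solution.

\subsection{Our results}

We prove the classification of \cite[Thms.~2--6]{NHM} in full and fill in its
missing entry; see Table~\ref{tab:complexity}. We also prove the
characterizations \cite[Thms.~1, 8, 9]{NHM}. The simplification lies in three
places.
\begin{itemize}
\item For weakly zero DG (Theorem~\ref{thm:weak}), each clause of a formula
becomes one inequality. There are no other constraints, and no variable has to be
forced to be integral.
\item For strongly zero DG (Theorem~\ref{thm:strong}), the truth assignments are
the vertices of the right-hand side, and convexity takes care of the other
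scenarios. No norm, absolute value system or Farkas alternative occurs.
\item For the lower bound (Theorem~\ref{thm:lower}), we dualize the formula as it
stands. None of the three auxiliary results above is needed. The theorem of Rohn
and Kreslov\'a is the case $\bb=0$ of the same argument.
\end{itemize}
The remaining arguments, among them the polynomial cases and membership in \NP,
are essentially those of \cite{NHM}. We include them so that the proof is
complete. Theorem~\ref{thm:C} answers a question of \cite{NHM}, and we know of no
earlier answer.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Type & Weakly zero DG & Strongly zero DG\\
\midrule
(A), (B) & \NP-complete, Thm.~\ref{thm:weak} & \coNP-hard, Thm.~\ref{thm:strong}\\
(C) & polynomial, Thm.~\ref{thm:weakP} & \coNP-hard, Thm.~\ref{thm:C} (new)\\
degenerated (A), (B) & polynomial, Thm.~\ref{thm:weakP} & \coNP-hard, Thm.~\ref{thm:strong}\\
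degenerated (C) & polynomial, Thm.~\ref{thm:weakP} & polynomial, Thm.~\ref{thm:strongP}\\
\bottomrule
\end{tabular}
\caption{Complexity of testing zero DG.}\label{tab:complexity}
\end{table}

\section{Duality Gap Characterizations}

The two statements of this section do not depend on the form of the constraints.

\begin{proposition}[{\cite[Prop.~3]{NHM}}]\label{prop:weak}
An ILP has weakly zero DG if and only if it or its dual is weakly feasible.
\end{proposition}

\begin{proof}
Apply LP duality to each scenario.
\end{proof}

\begin{theorem}[{\cite[Thm.~1]{NHM}}]\label{thm:deg}
An ILP with degenerated matrix has strongly zero DG if and only if it or its dual
is strongly feasible.
\end{theorem}

\begin{proof}
The pairs $(b,c)$ with nonzero DG form the product
\[
\{b\in\bb:\text{the primal is infeasible}\}\times
\{c\in\bc:\text{the dual is infeasible}\},
\]
which is empty exactly when one of its factors is.
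\end{proof}

\section{Computational Complexity}

Let $\Phi$ be a formula in conjunctive normal form. The letter $v$ ranges over
its variables, $\ell$ over all literals $v$ and $\neg v$, and $K$ over its
clauses, viewed as sets of literals. We may assume that no clause contains both
$v$ and $\neg v$. The programs below have size polynomial in that of $\Phi$, and
all their endpoints lie in $\{0,\pm1\}$. Each occurrence of $[0,1]$ is a separate
interval coefficient.

\subsection{Weakly zero DG}

\begin{theorem}[{\cite[Thm.~2]{NHM}}]\label{thm:weak}
For types (A) and (B), deciding whether DG is weakly zero is \NP-complete.
\end{theorem}

\begin{proof}
Take free variables $z$ and $x_v$, and let $x_{\neg v}$ stand for $-x_v$. Consider
the type (B) ILP
\[
\min z\st \sum_{\ell\in K}[0,1]\,x_\ell\ge1\quad\text{for all }K.
\]
The dual constraint belonging to $z$ is $0=1$, so DG is weakly zero if and only
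if this ILP is weakly feasible.

If $x$ is feasible in some scenario, then every clause has a literal with
$x_\ell>0$. Making $v$ true exactly when $x_v>0$ therefore satisfies $\Phi$.
Conversely, given a satisfying assignment, put $x_\ell=1$ for the true literals.
Choose the coefficient $1$ at true literals and $0$ at false ones. Then all
constraints hold. This proves \NP-hardness.

For membership in \NP, consider type (A) and use Proposition~\ref{prop:weak}. By
\eqref{eq:box}, the primal is weakly feasible if and only if the system
$\ul Ax\le\ol b$, $\ol Ax\ge\ul b$, $x\ge0$ is feasible. By \eqref{eq:sign}, the
dual is weakly feasible if and only if $(A^s)^\top y\le\ol c$ is feasible for
some $s\in\{\pm1\}^m$. So $s$ serves as a certificate.
\end{proof}

\begin{theorem}[{\cite[Thms.~3, 4]{NHM}}]\label{thm:weakP}
Weakly zero DG can be tested in polynomial time for type (C), and for all three
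types if the matrix is degenerated.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:weak}, it suffices to test weak feasibility of the
primal and of the dual. For type (C), the signs of the variables reduce this to
the two systems $\ul Ax\le\ol b$, $x\ge0$ and $\ol A^\top y\le\ol c$, $y\le0$. For
a degenerated matrix, regard $b\in\bb$ and $c\in\bc$ as additional variables; the
constraints remain linear.
\end{proof}

\subsection{Strongly zero DG}

We use nonnegative variables $u_\ell$ and $\lambda_K$, where $u_\ell>0$ is meant
to say that $\ell$ is false. The constraints
\begin{equation}\label{eq:core}
\lambda_K\le u_\ell\quad\text{for all $K$ and all }\ell\in K,
\qquad\qquad \sum_K\lambda_K\ge1
\end{equation}
express that some clause is false. The first group is the usual linearization of
a conjunction \cite{GW}.

\begin{theorem}[{\cite[Thm.~5]{NHM}}]\label{thm:strong}
For types (A) and (B), deciding whether DG is strongly zero is \coNP-hard, even
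if the matrix is degenerated.
\end{theorem}

\begin{proof}
Consider the ILP
\[
\min -z\st \eqref{eq:core},\quad u_v=[0,1],\quad u_v+u_{\neg v}=1
\quad\text{for all }v,\qquad u,\lambda,z\ge0.
\]
With slack variables in \eqref{eq:core}, it is of type (A) and its matrix is
degenerated. The dual constraint belonging to $z$ is $0\le-1$. So DG is strongly
zero if and only if the program is feasible for every choice $t_v\in[0,1]$ of the
right-hand sides.

The vectors $t$ for which it is feasible form a convex set, since the constraints
are jointly linear in $t$ and the variables. It is therefore enough to consider
$0$--$1$ vectors $t$. These correspond to the truth assignments, with $u$ the
indicator vector of the false literals. For such $u$, system \eqref{eq:core} has
a solution $\lambda\ge0$ exactly when some clause consists of false literals.
Hence DG is strongly zero if and only if $\Phi$ is unsatisfiable.
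\end{proof}

The same constraints handle type (C). Here the matrix has to carry the
assignment. The idea that one coefficient can switch between primal and dual
infeasibility appears in \cite[Example~2]{NHM}. The closest hardness result we
know concerns the existence of a scenario in which both programs are feasible
\cite{GH}.

\begin{theorem}\label{thm:C}
For type (C), deciding whether DG is strongly zero is \coNP-hard.
\end{theorem}

\begin{proof}
Consider the type (C) ILP
\[
\min -z\st \eqref{eq:core},\quad u_\ell\le[0,1]\,d_\ell\ \text{ for all }\ell,
\quad z\le u_v+u_{\neg v}\ \text{ for all }v,\qquad u,\lambda,d,z\ge0.
\]
Fix a scenario, and let $F$ be the set of literals $\ell$ for which the chosen
coefficient of $d_\ell$ is positive. Every set of literals arises in this way.
After eliminating $d$, the interval constraints say only that $u$ vanishes
outside $F$. Thus the primal is feasible if and only if $F$ contains a clause.

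By \eqref{eq:zero}, the dual is infeasible if and only if $z>0$ is possible once
the $1$ in \eqref{eq:core} is replaced by $0$. This requires $F$ to meet every
pair $\{v,\neg v\}$. That condition also suffices: take $\lambda=0$, $z=1$, and
let $u$ be the indicator vector of $F$.

So some scenario has nonzero DG if and only if some set $F$ meets every pair and
contains no clause. The false literals of a satisfying assignment form such a
set. Conversely, given such an $F$, choose from each pair one literal in $F$ and
make it false. Every clause has a literal outside $F$, and that literal is true.
Hence DG is strongly zero if and only if $\Phi$ is unsatisfiable.
\end{proof}

\begin{theorem}[{\cite[Thm.~6]{NHM}}]\label{thm:strongP}
For type (C) with degenerated matrix, strongly zero DG can be tested in
polynomial time.
\end{theorem}

\begin{proof}
The smallest right-hand sides are the most restrictive. By
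Theorem~\ref{thm:deg}, DG is therefore strongly zero if and only if one of the
systems $Ax\le\ul b$, $x\ge0$ and $A^\top y\le\ul c$, $y\le0$ is feasible.
\end{proof}

\section{Duality Theorems for the Extreme Optimal Values}

In this section the ILP is of type (A). Rohn \cite{RohLP} proved each of the two
formulas below when its left-hand side is finite. The proofs show that the
suprema on the right are attained whenever they are finite.

\begin{theorem}[{\cite[Thm.~8]{NHM}}]\label{thm:upper}
The formula
\[
\ol f=\sup\Big\{\max_{b\in\bb}b^\top y:\ A^\top y\le c
\text{ for some }A\in\bA,\ c\in\bc\Big\}
\]
holds if and only if DG is strongly zero or $\ol g=+\infty$. The latter means
that the dual is unbounded in some scenario.
\end{theorem}

\begin{proof}
The right-hand side is $\ol g$. If DG is strongly zero, then $\ol f=\ol g$.
Otherwise some primal scenario is infeasible, so $\ol f=+\infty$ and the formula
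says that $\ol g=+\infty$. By \eqref{eq:sign}, $\ol g$ is the largest of the
finitely many values $g(A^s,b^s,\ol c)$, which gives the last claim.
\end{proof}

For the lower bound, we note that the formula is already a linear program, with
one block of constraints for each vertex scenario. Its dual mixes the scenarios,
and by \eqref{eq:box} a mixture is again a scenario. Dualizing constraints that
must hold for all data is a classical idea \cite{Soy,Thu}, known in robust
optimization as ``primal worst equals dual best'' \cite{BB}. Here it needs no
constraint qualification, and it also yields the existence of a strong solution.

\begin{theorem}[{\cite[Thm.~9]{NHM}}]\label{thm:lower}
The formula
\begin{equation}\label{eq:lower}
\ul f=\sup\Big\{\min_{b\in\bb}b^\top y:\ A^\top y\le c
\text{ for all }A\in\bA,\ c\in\bc\Big\}
\end{equation}
holds if and only if the primal ILP is weakly feasible or the dual ILP is
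strongly feasible.
\end{theorem}

\begin{proof}
Let $(A_k,b_k,c_k)$ run through the vertices of the box $\bA\times\bb\times\bc$.
By linearity in the data, the right-hand side of \eqref{eq:lower} is
\[
\max\alpha\st A_k^\top y\le c_k,\quad \alpha\le b_k^\top y\quad\text{for all }k.
\]
This linear program is the dual of
\begin{equation}\label{eq:mix}
\min\sum_k c_k^\top x_k\st \sum_kA_kx_k=\sum_k\mu_kb_k,\quad
\sum_k\mu_k=1,\quad x_k\ge0,\ \mu_k\ge0.
\end{equation}
Write any scenario as a convex combination $\sum_k\mu_k(A_k,b_k,c_k)$. If $x$ is
feasible in it, then $x_k=\mu_kx$ is feasible in \eqref{eq:mix} at the same cost.
Conversely, given a feasible point of \eqref{eq:mix}, put $x=\sum_kx_k$ and
$b=\sum_k\mu_kb_k\in\bb$. Then $b=\sum_kA_kx_k$ lies in $[\ul Ax,\ol Ax]$, so
$b=Ax$ for some $A\in\bA$ by \eqref{eq:box}. Moreover,
$\ul c^\top x\le\sum_kc_k^\top x_k$. Thus \eqref{eq:mix} has optimal value
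$\ul f$. By LP duality,
\begin{center}
\eqref{eq:lower} holds $\iff$ the primal ILP is weakly feasible or the dual ILP
has a strong solution.
\end{center}

It remains to show that a strongly feasible dual ILP has a strong solution, the
converse being trivial. Neither property involves $\bb$, so we may take $\bb=0$.
Then $x=0$ is feasible, so \eqref{eq:lower} holds by the equivalence just proved.
Its left-hand side is $0$ by \eqref{eq:zero}. The supremum on its right-hand side
is therefore taken over a nonempty set, that is, a strong solution exists.
\end{proof}

Rohn's versions follow at once. If $\ol f$ is finite, then every primal scenario
is feasible and DG is strongly zero. If $\ul f$ is finite, then the primal ILP is
weakly feasible.

\section{Conclusions}

We proved the complexity classification of weakly and strongly zero DG, and the
two duality theorems, from LP duality, polynomial solvability of linear systems
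and the \NP-completeness of satisfiability. The hard instances use only the
numbers $0$ and $\pm1$, so the hardness holds in the strong sense. Type (C), the
remaining case of the classification, is \coNP-hard as well.

We leave one question open.
\begin{itemize}
\item[--] Is testing strongly zero DG in \coNP{} when the matrix is not
degenerated?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BB} A.~Beck and A.~Ben-Tal.
Duality in robust optimization: primal worst equals dual best.
\emph{Oper. Res. Lett.}, 37:1--6, 2009.

\bibitem{Cook} S.~A. Cook.
The complexity of theorem-proving procedures.
In \emph{Proc. 3rd ACM Symposium on Theory of Computing}, pages 151--158, 1971.

\bibitem{FO} R.~M. Freund and J.~B. Orlin.
On the complexity of four polyhedral set containment problems.
\emph{Math. Program.}, 33:139--145, 1985.

\bibitem{GH} E.~Garajov\'a and M.~Hlad\'ik.
Checking weak optimality and strong boundedness in interval linear programming.
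\emph{Soft Comput.}, 23, 2019. doi:10.1007/s00500-018-3520-3.

\bibitem{GHR} E.~Garajov\'a, M.~Hlad\'ik, and M.~Rada.
On the properties of interval linear programs with a fixed coefficient matrix.
In \emph{Optimization and Decision Science: Methodologies and Applications},
pages 393--401. Springer, 2017.

\bibitem{Ger} W.~Gerlach.
Zur L\"osung linearer Ungleichungssysteme bei St\"orung der rechten Seite und der
Koeffizientenmatrix.
\emph{Math. Operationsforsch. Stat., Ser. Optim.}, 12:41--43, 1981.

\bibitem{GW} F.~Glover and E.~Woolsey.
Converting the 0-1 polynomial programming problem to a 0-1 linear program.
\emph{Oper. Res.}, 22:180--182, 1974.

\bibitem{Hla12} M.~Hlad\'ik.
Interval linear programming: a survey.
In \emph{Linear Programming: New Frontiers in Theory and Applications},
pages 85--120. Nova Science Publishers, 2012.

\bibitem{HH} M.~Hlad\'ik and D.~Hartman.
Absolute value linear programming. arXiv:2307.03510, 2023.

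\bibitem{KLRK} V.~Kreinovich, A.~Lakeyev, J.~Rohn, and P.~Kahl.
\emph{Computational Complexity and Feasibility of Data Processing and Interval
Computations}. Kluwer, 1998.

\bibitem{NHM} J.~Novotn\'a, M.~Hlad\'ik, and T.~Masa\v{r}\'ik.
Duality gap in interval linear programming. arXiv:1802.05795, 2018.

\bibitem{OP} W.~Oettli and W.~Prager.
Compatibility of approximate solution of linear equations with given error bounds
for coefficients and right-hand sides.
\emph{Numer. Math.}, 6:405--409, 1964.

\bibitem{PKGH} M.~Poss, J.~Kurtz, M.~Goerigk, and D.~Henke.
The complexity landscape of robust (integer) linear programming.
arXiv:2608.21574, 2026.

\bibitem{RohSys} J.~Rohn.
Solvability of systems of interval linear equations and inequalities.
In \emph{Linear Optimization Problems with Inexact Data}, pages 35--77.
Springer, 2006.

\bibitem{RohLP} J.~Rohn.
Interval linear programming.
In \emph{Linear Optimization Problems with Inexact Data}, pages 79--100.
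Springer, 2006.

\bibitem{RK} J.~Rohn and J.~Kreslov\'a.
Linear interval inequalities.
\emph{Linear Multilinear Algebra}, 38:79--82, 1994.

\bibitem{Sch} A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Soy} A.~L. Soyster.
A duality theory for convex programming with set-inclusive constraints.
\emph{Oper. Res.}, 22:892--898, 1974. Erratum, 22:1279--1280.

\bibitem{Thu} D.~J. Thuente.
Duality theory for generalized linear programs with computational methods.
\emph{Oper. Res.}, 28:1005--1011, 1980.

\end{thebibliography}
\end{document}
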